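# On Checking the Feasibility of Probabilistic Generating Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic generating circuit (PGC) with negative weights need not define a distribution, and checking whether it does is NP-hard. Two shortcuts suggest themselves: testing approximately by inference queries, and restricting the model to a determinant. We rule out the first unconditionally. For an absolute constant $c>0$, even $2^{cn}$ exact, adaptive evaluation or marginal queries to an $n$-variate multilinear polynomial cannot tell a distribution from a model whose negative "probabilities" sum to $-2^{cn}$ or less. For decomposable PGCs of size $m$, between a fixed polynomial in $n$ and $2^n$, the number of queries needed is $m^{\Omega(1)}$. Against the second shortcut we give conditional evidence. Checking an $n\times n$ nonsymmetric kernel of a determinantal point process in time $(2-\varepsilon)^n$ would yield essentially the same running time for satisfiability of CNF formulas with $n^{2-\delta}$ clauses of any width. This holds even if the symmetric part of the kernel has at most one negative eigenvalue.

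## 1 INTRODUCTION

Subtraction makes tractable probabilistic models more succinct. *Probabilistic generating circuits* (PGCs) [Zhang et al., 2021] use it to represent both probabilistic circuits and *determinantal point processes* (DPPs), while keeping marginal probabilities computable in polynomial time. The price is that a setting of the weights may be *infeasible*: some outcomes may receive negative probability.

Harviainen et al. [2023] sharpened both sides of this trade-off. They reduced inference to point evaluations and gave faster algorithms for decomposable and determinantal PGCs. They also proved that recognizing feasible PGCs is NP-hard. Their learning method therefore checks each proposed subcircuit exhaustively, at a cost of $2^s$ for $s$ variables. They justified this cost by the strong exponential time hypothesis, whose refutation was announced in October 2026 [see MIT Hardness Group et al., 2026]. Their reduction works for clauses of any width, however, so their bound still follows from the corresponding hypothesis for general CNF formulas [Cygan et al., 2016].

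That reduction leaves open whether fast inference could make the check cheap. It may produce just one tiny negative coefficient, which a learner could tolerate. A large negative mass is what matters, since it inflates the likelihood, and one might expect a few samples or marginals to expose it.

Our main result is that they do not. Exponentially many inference queries can fail to detect an exponentially large negative mass (Theorem 1). The bound needs no complexity assumption and allows adaptive queries with exact answers. It concerns algorithms that access the model only through such queries.

Equivalently, rank-one measurements cannot efficiently approximate the $\ell_1$ norm of a $2\times\cdots\times2$ tensor. In contrast, constantly many unrestricted linear measurements give a constant-factor estimate [Indyk, 2006]. The tensor-structured sketches of Li et al. [2021] have size exponential in a power of the number of modes. The closest lower bounds we know are those of Meyer et al. [2025], who hide a random product vector in Gaussian noise to treat quantities such as the trace and the top eigenvalue. They assume that the queries are well conditioned. We also plant a product vector, but allow arbitrary cancellation between queries, as polynomial interpolation requires. The new ingredient is that the large entries of any combination of few queries lie in few Hamming balls.

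Our second result concerns algorithms that see the model, when it is a single determinant. A nonsymmetric DPP kernel is feasible exactly when its principal minors are nonnegative. A positive semidefinite symmetric part suffices [Gartrell et al., 2019]. Positivity of all principal minors, the *P-matrix* property, can be tested with $O(2^n)$ operations [Tsatsomeros and Li, 2000] and is co-NP-complete [Coxson, 1994]. That hardness proof starts from maximum cut, for which exhaustive search is not optimal [Williams, 2005]. We reduce from CNF formulas with $n^{2-\delta}$ clauses while adding only $o(n)$ variables (Theorem 7). Thus the base 2 is optimal for both matrix problems, unless it can be improved for these formulas.

## 2 PRELIMINARIES

### 2.1 FEASIBILITY

Let $\Omega=\{0,1\}^n$. We identify a vector $f\in\mathbb R^\Omega$ with the multilinear polynomial
$$g(z_1,\dots,z_n)=\sum_{x\in\Omega}f(x)\prod_{i=1}^n z_i^{x_i}.$$
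It is *normalized* if $\sum_xf(x)=1$. It is a *probability generating polynomial* (PGP) if, in addition, $f\ge0$. A PGC computes $g$ by weighted sums and products, and its *size* is its number of edges. It is *decomposable* if the inputs of each product depend on disjoint sets of indeterminates.

The *negative mass* of a normalized $f$ is
$$\mu=\sum_x\max\{0,-f(x)\}=(\|f\|_1-1)/2 .$$
On data drawn from its normalized positive part, the model $f$ reports a log-likelihood that exceeds that of the true distribution by $\log_2(1+\mu)$ bits per sample.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $e_i$ for standard basis vectors.

### 2.2 QUERIES

**Definition 1.** A *product query* consists of functions $q_1,\dots,q_n:\{0,1\}\to\mathbb C$. Its answer is the exact value of $\sum_xf(x)\prod_iq_i(x_i)$.

An evaluation of $g$, or of any partial derivative, is one product query. So is any marginal probability. Sequential sampling, with or without evidence, takes $O(n)$ queries. Algorithms may be randomized, and each query may be any measurable function of the earlier answers.

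## 3 CHECKING BY INFERENCE

The *advantage* of an algorithm on two input distributions is the absolute difference of its acceptance probabilities.

**Theorem 1.** *There is a constant $c>0$ such that, for all large $n$, there are a distribution $\mathcal D_0$ over $n$-variate PGPs and a distribution $\mathcal D_1$ over normalized multilinear polynomials of negative mass at least $2^{cn}$, on which every algorithm making at most $2^{cn}$ product queries has advantage at most $2^{-cn}$.*

The idea is to add large values of both signs on a random subcube. A measurement concentrated on few outcomes nearly misses the subcube. A measurement spread over many outcomes picks up strong noise, which we place on a sparse set so that it costs little probability mass.

Throughout the proof, $n$ is sufficiently large and
$$h=\lfloor n/2^{16}\rfloor,\qquad H=2^h,\qquad K=2^{18},\qquad r=\lfloor H^{1/K}\rfloor .$$

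### 3.1 COMBINATIONS OF QUERIES

**Definition 2.** A vector $\psi\in\mathbb R^\Omega$ is *thin* if, for every partition of $\{1,\dots,n\}$ into possibly empty blocks $I_1,\dots,I_K$, there are subspaces $W_k\subseteq\mathbb R^{\{0,1\}^{I_k}}$ of dimension at most $r$ with $\psi\in W_1\otimes\cdots\otimes W_K$.

Every real linear combination of the real and imaginary parts of at most $r/2$ product queries is thin. Indeed, each query factorizes over the blocks, and we can let $W_k$ be spanned by the real and imaginary parts of the $k$th factors. The magnitudes of the coefficients play no role.

For a unit vector $\psi$, call $x$ *heavy* if $\psi(x)^2>H^{-6}$, and *light* otherwise.

**Lemma 2.** *For every thin unit vector, there are at most $H^{7/K}$ points, called centers, such that every heavy point is within Hamming distance $10h$ of a center.*

*Proof.* Take as centers a maximal set of heavy points with pairwise distances greater than $10h$. Suppose it contains $M=\lfloor H^{7/K}\rfloor+1$ distinct points.

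Assign each coordinate independently to a uniformly random block. Two given centers agree on a given block with probability at most
$$(1-1/K)^{10h}\le H^{-14.4/K}.$$
Since $KM^2H^{-14.4/K}<1$, there is a partition in which our $M$ points have distinct restrictions to every block.

Take the subspaces $W_k$ for this partition, and let $\lambda_k(y)$ be the squared length of the projection of $e_y$ onto $W_k$. Then $\sum_y\lambda_k(y)=\dim W_k\le r$. The Cauchy–Schwarz inequality gives $\psi(x)^2\le\prod_k\lambda_k(x_{I_k})$. By the inequality of arithmetic and geometric means, each heavy $x$ therefore satisfies
$$H^{-6/K}<\frac1K\sum_{k=1}^K\lambda_k(x_{I_k}).$$
Summing over the $M$ points gives $MH^{-6/K}<r\le H^{1/K}$, a contradiction. □

### 3.2 HIDING A SUBCUBE

For a positive vector $b\in\mathbb R^\Omega$, write $\|\psi\|_b^2=\sum_xb(x)^2\psi(x)^2$. This is the variance of the measurement $\psi$ under independent noise with standard deviations $b(x)$.

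**Lemma 3.** *There is a vector $b\ge1$ with $\sum_xb(x)\le3\cdot2^n$ such that every thin unit vector $\psi$ satisfies*
$$\sum_{x\text{ light}}\psi(x)^2\le2H^{-2}\|\psi\|_b^2 .$$

*Proof.* We first discretize the thin unit vectors. Fix a partition into $K$ blocks of size at most $\lceil n/K\rceil\le h/2$. Every thin unit vector has the form $(U_1\otimes\cdots\otimes U_K)a$, where each $U_k$ has $r$ columns, its nonzero columns are orthonormal, and $\|a\|=1$. This representation has at most $Kr\sqrt H+r^K\le2H$ parameters, all in $[-1,1]$.

Each entry of $\psi$ is a sum of at most $H$ products of $K+1$ parameters. Rounding the parameters to multiples of $2^{-3n}$ thus changes each entry by at most $(K+1)H2^{-3n}\le2^{-2n}$. There are $\exp(O(nH))$ rounded vectors.

Put $w_\psi(E)=\sum_{x\in E}\min\{\psi(x)^2,H^{-6}\}$. Let $E$ contain each point of $\Omega$ independently with probability $H^{-2}$. For a fixed rounded vector, consider the inequality
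$$w_\psi(E)\ge\tfrac12H^{-2}w_\psi(\Omega)-\tfrac14H^{-4}.\tag{1}$$
It is trivial if the mean $H^{-2}w_\psi(\Omega)$ is at most $H^{-4}/2$. Otherwise, as the summands are at most $H^{-6}$, the Chernoff bound shows that it fails with probability at most $\exp(-H^2/16)$. By a union bound and Markov's inequality, some $E$ with $|E|\le2^{n+1}/H^2$ satisfies Eq. (1) for all rounded vectors.

Rounding changes $w_\psi$ of any set by at most $2^{1-n}\le H^{-4}/8$. Hence every thin unit vector satisfies Eq. (1) with $\frac12H^{-4}$ in place of $\frac14H^{-4}$. Set $b=1+H^2\mathbf 1_E$. Then $\sum_xb(x)\le3\cdot2^n$ and
$$\|\psi\|_b^2\ge1+H^4w_\psi(E)\ge\tfrac12H^2w_\psi(\Omega)\ge\tfrac12H^2\sum_{x\text{ light}}\psi(x)^2.\qquad\square$$

Fix this $b$. Draw a set $I$ of $h$ coordinates and an assignment $\alpha\in\{0,1\}^I$ uniformly at random, and let $C=\{x:x_I=\alpha\}$.

**Lemma 4.** *For every thin $\psi$, there is an event $\mathcal G$, determined by $(I,\alpha)$, such that*
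$$\Pr(\text{not }\mathcal G)\le H^{7/K-0.18}\qquad\text{and}\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{x\in C}\psi(x)^2\Big]\le3H^{-3}\|\psi\|_b^2 .$$

*Proof.* We may assume $\|\psi\|=1$. Let $\mathcal G$ be the event that $\alpha$ differs from every center in at least $h/4$ coordinates of $I$. By Hoeffding's inequality, each center violates this with probability at most $e^{-h/8}\le H^{-0.18}$. Lemma 2 gives the first claim.

Given $I$, any fixed point lies in $C$ with probability $1/H$. By Lemma 3, the light points contribute at most $2H^{-3}\|\psi\|_b^2$ to the expectation.

Now let $x$ be heavy. It differs from some center in at most $10h$ coordinates. If $x\in C$ and $\mathcal G$ holds, then $I$ contains at least $h/4$ of these coordinates. Draw the elements of $I$ one at a time and take a union bound over subsets of the draws. The probability of such an $I$ is at most
$$2^h(10h/n)^{h/4}\le H^{-2}.$$
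Thus $\Pr(x\in C\text{ and }\mathcal G)\le H^{-3}$. The heavy points contribute at most $H^{-3}\le H^{-3}\|\psi\|_b^2$ in total. □

### 3.3 ADAPTIVE QUERIES

Let the $\gamma(x)$ be independent standard normal variables, and put
$$f_0(x)=b(x)\,(n+\gamma(x)).$$
We handle adaptivity by a likelihood-ratio argument of a kind familiar from adaptive sensing [cf. Arias-Castro et al., 2013].

Consider a deterministic algorithm making $d$ real linear measurements. Apply the Gram–Schmidt process to its measurement vectors, in the inner product of $\|\cdot\|_b$. Call the results $\psi_1,\dots,\psi_d$, with $\psi_j=0$ for a measurement that depends linearly on earlier ones.

**Lemma 5.** *Fix $\nu\in\mathbb R^\Omega$ and let $D=\sum_j\langle\psi_j,\nu\rangle^2$. The advantage of the algorithm on $f_0$ and $f_0+\nu$ is at most*
$$(\sqrt d+1)\sqrt{\mathbb E_0\min\{1,D\}},$$
*where $\mathbb E_0$ refers to the run on $f_0$.*

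*Proof.* On input $f$, let $y_j=\langle\psi_j,f-nb\rangle$. If $\psi_j=0$, let $y_j$ instead be a fresh standard normal variable. The vector $y$ determines the run, and $y_1,\dots,y_{j-1}$ determine $\psi_j$.

The nonzero vectors $(b(x)\psi_j(x))_x$ are orthonormal. By rotational invariance of $\gamma$, the conditional law of $y_j$ given the past is normal with variance 1. Its mean is 0 on input $f_0$ and $\langle\psi_j,\nu\rangle$ on input $f_0+\nu$. The likelihood ratio of the two laws of $y$ is therefore
$$\rho=\exp\Big(\sum_j\langle\psi_j,\nu\rangle y_j-D/2\Big).\tag{2}$$
The advantage is at most $\mathbb E_0\max\{0,1-\rho\}$. Since $1-\rho\le1$ and $1-\rho\le-\ln\rho\le\sqrt D\|y\|+D/2$, we have
$$1-\rho\le\sqrt{\min\{1,D\}}\,(\|y\|+1).$$
The claim follows from the Cauchy–Schwarz inequality and $\mathbb E_0\|y\|^2=d$. □

*Proof of Theorem 1.* Take $c=2^{-35}$. Draw $C$ as above, along with independent uniform signs $s_i$ for $i\notin I$. Let $\nu$ be the coefficient vector of
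$$H^{5/4}\prod_{i\in I}z_i^{\alpha_i}\prod_{i\notin I}(1+s_iz_i),$$
and put $f_1=f_0+\nu$. The two inputs are $f_0$ and $f_1$, each divided by its sum.

*Feasibility and negative mass.* Let $\mathcal E$ be the event that all $|\gamma(x)|\le n/2$ and some $s_i=-1$. It fails with probability at most $2^{n+1}e^{-n^2/8}+2^{h-n}$. On $\mathcal E$, we have $f_0>0$ and $\sum_x\nu(x)=0$, so both vectors have the same sum $Z$, with $0<Z\le5n2^n$. Since $\|\nu\|_1=2^nH^{1/4}$, the negative mass of $f_1/Z$ is at least
$$\frac{H^{1/4}}{10n}-1\ge2^{cn}.$$
Let $\mathcal D_0$ and $\mathcal D_1$ be the laws of the two inputs conditioned on $\mathcal E$.

*Indistinguishability.* We first work without the conditioning, and fix the random choices of the algorithm. One extra query reveals the sum, so we can simulate the algorithm with at most $2(2^{cn}+1)\le r$ real measurements of the unnormalized vector. All the resulting $\psi_j$ are thin and satisfy $\|\psi_j\|_b\le1$.

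In the run on $f_0$, these vectors are independent of $\nu$. Given $C$, the signs of $\nu$ at distinct points of $C$ are orthogonal random variables. Averaging $D$ over the $s_i$ thus gives $H^{5/2}\sum_j\sum_{x\in C}\psi_j(x)^2$. Applying Lemma 4 to every $\psi_j$ yields
$$\mathbb E_\nu\mathbb E_0\min\{1,D\}\le rH^{7/K-0.18}+3rH^{-1/2}\le H^{-1/6}.$$
By Lemma 5 and Jensen's inequality, the advantage is at most $(\sqrt r+1)H^{-1/12}\le H^{-1/13}$. Conditioning adds at most $2\Pr(\text{not }\mathcal E)$, and the total is below $2^{-cn}$. □

**Remark 1.** *The number of queries and the negative mass are both optimal up to the constant $c$. First, $2^n$ queries determine $f$. Second, draw $z$ uniformly with all $|z_i|=1$. A PGP has $|g(z)|\le1$. For any nonzero $g$, Jensen's formula, applied one variable at a time, gives $\mathbb E\ln|g(z)|\ge\ln\max_x|f(x)|$. The nonnegative variable $\ln(\|f\|_1/|g(z)|)$ thus has mean at most $n\ln2$. By Markov's inequality, one evaluation detects negative mass $8^n$ with probability at least $2/3$.*

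**Remark 2.** *Deciding feasibility exactly, with bounded error, takes $\Omega(2^n/n^2)$ queries. Take $b=1$ and $\nu=-2ne_x$ for a uniform $x$. By Eq. (2), the Kullback–Leibler divergence is $\mathbb E_0D/2$, which averages to at most $2n^2d/2^n$. Pinsker's inequality gives the claim.*

### 3.4 SMALL CIRCUITS

The polynomials above may need exponentially large circuits. Products of smaller instances retain an exponential negative mass. They are also compound PGCs of the kind that Harviainen et al. [2023] propose to learn.

**Corollary 6.** *Let $n$ be large and $n^{4/c}\le m\le2^n$. Suppose the input is normalized and computed by a decomposable PGC of size at most $m$. Distinguishing PGPs from inputs of negative mass at least $2^{cn/3}$, with success probability $2/3$, requires more than $m^{c/3}$ product queries.*

*Proof.* Let $s=\lfloor\frac12\log_2m\rfloor$. Multiply $\lfloor n/s\rfloor$ independent $s$-variate polynomials on disjoint scopes, drawn either all from $\mathcal D_0$ or all from $\mathcal D_1$. Give each remaining variable a factor $(1+z_i)/2$.

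The recursion $g=g'+z_ig''$ computes each factor by a decomposable PGC of size $O(2^s)$, so the total size is $O(n\sqrt m)\le m$. The $\ell_1$ norm is multiplicative and $s\lfloor n/s\rfloor\ge n/2$, which gives the bound on the negative mass.

A query to the product can be answered with one query to each factor. Replace the factors one at a time and apply Theorem 1 at each step. With $m^{c/3}\le2^{cs}$ queries, the total advantage is at most $n2^{-cs}\le n^{-1/3}<1/3$. □

## 4 CHECKING DETERMINANTAL FORMS

We now give the algorithm the model itself. The simplest determinantal PGC has, up to normalization, the generating polynomial
$$\det\big(I+L\operatorname{diag}(z)\big)=\sum_S\det(L_S)\prod_{i\in S}z_i,$$
where $L_S$ is the principal submatrix indexed by $S$. The kernel $L$ is feasible if all these minors are nonnegative.

**Theorem 7.** *Fix $0<\delta<1$. Given a CNF formula with $n$ variables and $m\le n^{2-\delta}$ clauses, one can compute, in deterministic time $2^{o(n)}$, a list of rational matrices with the following properties.*

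1. *Each has order at most $n+o(n)$, entries of polynomial bit length, and a symmetric part with at most one negative eigenvalue.*
2. *If the formula is unsatisfiable, all principal minors of all the matrices are positive.*
3. *If it is satisfiable, some matrix has a negative principal minor.*

Running a feasibility test on every matrix in the list gives the following.

**Corollary 8.** *Let $\beta>1$. Suppose feasibility, or the P-matrix property, of rational matrices of order $N$ is decidable in time $\beta^N$ times a polynomial in the input length. Then satisfiability of CNF formulas with at most $n^{2-\delta}$ clauses is decidable in time $\beta^{n+o(n)}$. It suffices that the test works when the symmetric part has at most one negative eigenvalue.*

The difficulty is that a variable owns only one row and column, yet occurs in many clauses. We superimpose many sparse matrices by Chinese remaindering and guess the exact value of one integer. This device comes from the dimension reductions for orthogonal vectors of Williams [2018] and Chen [2020]. A nearly skew-symmetric matrix then converts the equality test into the sign of a minor.

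### 4.1 PACKING THE CLAUSES

Put $k=\lceil\log_2^2n\rceil$ and $\Delta=\lceil n^{1-\delta/2}\rceil$. We may assume that no clause repeats a variable. Following Schuler [2005], branch on any clause longer than $k$: either shorten it to its first $k$ literals, or set those literals to false. A branch takes at most $m$ steps of the first kind and $n/k$ of the second, so there are at most $(m+n+1)^{n/k}=2^{o(n)}$ leaves. Next, branch on the at most $km/\Delta=o(n)$ variables that occur more than $\Delta$ times.

Discard formulas containing an empty clause. If the all-false assignment satisfies some remaining formula, output the matrix $(-1)$ and stop. Otherwise, treat each formula as follows.

Greedily color the variables with $k\Delta$ colors so that the variables of each clause have distinct colors. Split the color classes into *groups* of at most $k$ variables, obtaining at most $n/k+k\Delta=o(n)$ groups. Then greedily partition the clauses into at most $k^2\Delta$ *classes*, so that no two clauses of a class touch the same group.

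Each group receives two blocks of indices. Its *main block* has one index per variable and one parity index. Its *wire block* has two indices. A set $S$ of main-block indices encodes the assignment in which the variables in $S$ are true. Call $S$ *even* if it meets every main block in an even number of indices. Every assignment has an even encoding. Let $R$ be the union of $S$ and all wire blocks.

Let $J$ be the square matrix with entries $\operatorname{sgn}(j-i)$. Its principal submatrices have the same form. Direct multiplication shows that, in even order, its inverse has entries $(-1)^{i+j}\operatorname{sgn}(j-i)$. In odd order, it annihilates $(1,-1,\dots,1)$.

Let $A_0$ be block diagonal with a copy of $J$ on each block. For even $S$, let $G$ be the inverse of $(A_0)_R$, padded with zeros. It is block diagonal and skew-symmetric, with entries in $\{0,\pm1\}$. Moreover, $e_i^\top GA_0e_i$ is 1 if $i\in R$ and 0 otherwise.

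For a variable with index $i$, let $w$ be a wire index of its group. Associate a pair of vectors with each of its literals:
$$(p,q)=\begin{cases}(e_i,\ A_0e_i)&\text{for the negative literal},\\ (e_w-e_i,\ A_0(e_w+e_i))&\text{for the positive literal}.\end{cases}$$
In both cases, $p^\top Gq$ is 1 if the literal is false and 0 otherwise.

For a clause whose literals have pairs $(p_1,q_1),\dots,(p_\ell,q_\ell)$, form
$$p_\ell,\qquad q_1,\qquad\sum_{j<\ell}\big(q_{j+1}p_j^\top-p_jq_{j+1}^\top\big).$$
Let $u_a$, $v_a$, and $M_a$ be the respective sums over the clauses of class $a$.

Assign the classes distinct odd primes $\pi_a>m$ of polynomial magnitude, and let $P$ be their product. Choose integer vectors $u,v$ and a skew-symmetric integer matrix $M$ congruent to $u_a,v_a,M_a$ modulo every $\pi_a$. By the Chinese remainder theorem, we can make all entries at most $2P$ in absolute value and *all entries of $u$ odd*.

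Let $\Lambda$ be $2P$ times the number of indices. It bounds the norms of $u$, $v$, $M$, and $G$. Put $Q=100\Lambda^{2k+3}+1$, so that $Q\equiv1\pmod P$. For even $S$, define the integer
$$T(S)=\sum_{j=0}^{k-1}Q^{k-1-j}\,u^\top G(MG)^jv .$$
It satisfies $|T(S)|\le2\Lambda^3Q^{k-1}\le Q^k$.

**Lemma 9.** *An even set $S$ encodes a satisfying assignment if and only if $P$ divides $T(S)$.*

*Proof.* Modulo $\pi_a$, we have $T(S)\equiv\sum_{j<k}u_a^\top G(M_aG)^jv_a$. Fix a clause of class $a$ and write $\phi_j=p_j^\top Gq_j$. Distinct literal occurrences in the class use distinct groups, and $q_j^\top Gq_j=0$ by skew-symmetry. Hence
$$M_aGq_j=\phi_jq_{j+1}\quad\text{and}\quad u_a^\top Gq_j=0\qquad(j<\ell),$$
while $M_aGq_\ell=0$ and $u_a^\top Gq_\ell=\phi_\ell$. The clause therefore contributes $\phi_1\cdots\phi_\ell$. So $T(S)$ is congruent to the number of falsified clauses in the class, which is less than $\pi_a$. □

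### 4.2 TESTING EQUALITY BY A MINOR

Put $A=A_0-M/Q$, $\sigma=Q^{1-k}/2$, and $\eta=\sigma/(9\Lambda^4Q)$. For even $S$, the padded inverse of $A_R$ is
$$X=\sum_{j\ge0}G(MG/Q)^j .$$
It is skew-symmetric. Bounding the geometric series and its tail gives
$$\|X\|\le2\Lambda,\qquad|u^\top Xv-2\sigma T(S)|\le2\Lambda^{2k+3}Q^{-k}\le\sigma/25.\tag{3}$$

For an integer $T$, define
$$W=\begin{pmatrix}A+\eta I&u&v\\-u^\top&-\sigma/Q&-2\sigma T\\-v^\top&2\sigma T&\sigma Q\end{pmatrix}.$$
Let $W[S]$ be its principal submatrix on $R$ and the last two indices. We will use the fact that a matrix with a positive definite symmetric part has a positive determinant.

**Lemma 10.** *If $S$ is even and $T(S)=T$, then $\det W[S]<0$. For every other set $S$ of main-block indices, $\det W[S]>0$.*

*Proof.* Suppose first that $S$ is even and $T(S)=T$. Let $Y$ be the padded inverse of $(A+\eta I)_R$. Skew-symmetry of $A$ gives $\|Y\|\le\|X\|$, so $\|Y-X\|=\eta\|XY\|\le4\eta\Lambda^2$. The Schur complement of $(A+\eta I)_R$ in $W[S]$ is
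$$\begin{pmatrix}-\sigma/Q+u^\top Yu&-2\sigma T+u^\top Yv\\2\sigma T+v^\top Yu&\sigma Q+v^\top Yv\end{pmatrix}.$$
Replacing $Y$ by $X$ changes each entry by at most $4\sigma/(9Q)$. Thus the first diagonal entry is at most $-\sigma/(2Q)$, and the second is at least $\sigma Q/2$. By Eq. (3), the other entries are at most $\sigma/10$ in absolute value. The determinant is at most $-\sigma^2/4+\sigma^2/100<0$. As $\det(A+\eta I)_R>0$, the first claim follows.

Now suppose $\det W[S]\le0$. Replace the entry $-\sigma/Q$ by a parameter $\theta$. The determinant is positive for $\theta>0$, so it vanishes at some $\theta\in[-\sigma/Q,0]$. Let $(x,\xi,\zeta)$ be a nonzero null vector there, with $x$ padded by zeros outside $R$. Its quadratic form gives
$$\eta\|x\|^2+\theta\xi^2+\sigma Q\zeta^2=0 .$$
Hence $\xi\ne0$. Scaling to $\xi=1$ yields $\|x\|\le3\Lambda^2$ and $|\zeta|\le1/Q$. The rows in $R$ and the last row give, respectively,
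$$(Ax+\eta x+u+\zeta v)_R=0,\qquad|v^\top x-2\sigma T|\le\sigma.\tag{4}$$

Suppose $S$ meets some block in an odd number of indices, and let $\kappa$ be the alternating sign vector on that intersection. Then $\kappa^\top A_0x=0$, so Eq. (4) implies
$$|\kappa^\top u|\le\Lambda\big(3\Lambda^3/Q+3\eta\Lambda^2+\Lambda/Q\big)<1 .$$
But $\kappa^\top u$ is a sum of an odd number of odd integers. Therefore $S$ is even.

It follows that $x=-X(u+\zeta v+\eta x)$. Since $X$ is skew-symmetric,
$$|v^\top x-u^\top Xv|=\eta|v^\top Xx|\le6\eta\Lambda^4\le\sigma/Q .$$
Together with Eqs. (3) and (4), this gives $2\sigma|T(S)-T|\le\sigma+\sigma/25+\sigma/Q<2\sigma$. As $T(S)$ and $T$ are integers, they are equal. □

*Proof of Theorem 7.* For each formula, construct $W$ for every multiple $T$ of $P$ with $|T|\le Q^k$. Since $\log Q^k=O(k^4\Delta\log n)=o(n)$, there are $2^{o(n)}$ matrices in total.

The all-false assignment is not satisfying, so Lemmas 9 and 10 give $\det W[\emptyset]>0$. Output the Schur complement $L$ of $W[\emptyset]$ in $W$. It is indexed by the at most $n+o(n)$ main-block indices, is computable in polynomial time, and satisfies
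$$\det L_S=\det W[S]\,/\det W[\emptyset].$$
Properties 2 and 3 now follow from the two lemmas.

Finally, every vector $x$ on the main blocks extends linearly to a vector $\hat x$ for which $W\hat x$ vanishes outside the main blocks. Then $x^\top Lx=\hat x^\top W\hat x$. The symmetric part of $W$ is diagonal with one negative entry, so this form is nonnegative on a subspace of codimension at most one. This completes property 1. □

## 5 CONCLUDING REMARKS

We examined two ways of making the feasibility check in PGC learning cheaper.

Inference queries alone need $2^{\Omega(s)}$ calls to validate a general subcircuit on $s$ variables, even when only exponentially large violations matter. Our constant in the exponent is very small, and we did not optimize it. For circuits of polynomial size, Corollary 6 gives only a polynomial bound. Whether an algorithm that inspects such a circuit can always detect a large negative mass in polynomial time is not settled here.

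For a single determinant, a positive semidefinite symmetric part makes the check unnecessary. With one negative eigenvalue, improving on the base 2 would do the same for CNF formulas with $n^{2-\delta}$ clauses. Assuming this to be impossible is stronger than the hypothesis of Cygan et al. [2016], which does not limit the number of clauses. To our knowledge, the recent fixed-width algorithms do not refute it: for general formulas, they divide the formula length in the exponent only by a polylogarithmic factor [MIT Hardness Group et al., 2026].
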